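# On the Complexity of Training Regional Models in Multi-Server Federated Learning with Overlapping Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server federated learning with overlapping coverage, a client contributes to the objective of every server that covers it. We ask how many stochastic gradients are needed before each server holds an $\epsilon$-stationary point of its own regional objective. We consider $N$ clients, $M$ regions of equal size $n$, and smooth non-convex losses whose gradient dissimilarity $\alpha$ and noise level $\sigma$ satisfy $\epsilon\le\alpha\le\sigma$. For every such coverage, the answer is the cost of one training run times a packing number of the regions. This characterization is tight up to a factor $O(\log M)$ in $\epsilon$, once the normalized initial gap exceeds a coverage-dependent threshold. The lower bound holds for all randomized algorithms, even with free communication.

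Three consequences hold under explicit thresholds on the gap and the accuracy. For distinct regions at high accuracy, the region size in the rate $1/\sqrt{nET}$, for $T$ rounds of $E$ local steps, must be replaced by $N/M$. Dense square cells have a regime in which the optimal rate is $T^{-1/3}$. The worst coverage with $N\ge2n$ requires $(N/n)^{\Theta(\alpha^2/\epsilon^2)}$ training runs, up to a factor $O(\log M)$.

## 1 Introduction

Federated learning (FL) [1] trains models on data that stay with the clients. When a single server is too distant, its work can be divided among regional servers, whose coverage areas overlap in a dense wireless network. FedMes [2] and MS-FedAvg [3] exploit this overlap. A client averages the regional models it receives, trains one local model, and sends the result to all of its servers. One computation is thus used by several regions.

Qu et al. [3] analyze this architecture for non-convex losses. They associate with region $m$ the average $f_m$ of its $N_m$ client losses, and report the leading term $1/\sqrt{N_mET}$ for $T$ rounds of $E$ local steps. This is the rate that a region would have if its clients worked for it alone. It is not evident that all regions can enjoy it together, because with non-iid data they need gradients at different points.

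Existing lower bounds do not decide the question. The tight non-convex bound of [4] concerns one objective, and the collaboration bounds of [5] concern convex losses and pairwise distances between agents. We determine how much computation overlapping regions can share. For equal-size regions, $\epsilon\le\alpha\le\sigma$, and a sufficiently large initial gap, our contributions are as follows:

1) We define a packing number $P$ that depends only on which server covers which client. We prove that every algorithm pays for $\Omega(P)$ independent training runs.

2) We give an algorithm based on biased client sampling that matches this bound on every coverage, up to a factor $O(\log M)$ in the accuracy.

3) We obtain the complexity up to universal constants at high accuracy and for square cells. At high accuracy, the term $1/\sqrt{N_mET}$ is optimal for distinct regions when the average number of servers per client is bounded. It is unattainable when that number grows.

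4) We show that the worst-case number of training runs is exponential in $\alpha^2/\epsilon^2$, and determine the exponent up to a constant factor.

Section 2 states the problem and Section 3 the algorithm. Section 4 contains the results, which Section 5 discusses. Related work and the conclusion follow in Sections 6 and 7, and the proofs are in the appendices.

## 2 Preliminary of Multi-Server FL

Let $\mathcal N=\{1,\dots,N\}$ be the clients and $\mathcal M=\{1,\dots,M\}$ the servers. Server $m$ covers a **region** $\mathcal N_m\subseteq\mathcal N$ of size $n$. The family of regions is the **coverage**. Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$, and
$$f_m=\frac1n\sum_{i\in\mathcal N_m}F_i,\qquad f=\frac1N\sum_{i\in\mathcal N}F_i .$$
The average number of servers per client is $r=Mn/N$. We also write
$$d(m,k)=|\mathcal N_m\setminus\mathcal N_k|/n,\qquad \ell=\lceil\log_2(2M)\rceil .$$

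A **query** selects a client $i$ and a point $w$, and returns a fresh stochastic gradient of $F_i$ at $w$. An algorithm may be randomized and may use all earlier answers, so communication is free. It outputs $\hat w_1,\dots,\hat w_M$, and it **succeeds** if
$$\Pr\big(\|\nabla f_m(\hat w_m)\|\le\epsilon\big)\ge 2/3\quad\text{for every }m\in\mathcal M .$$
MS-FedAvg makes at most $NET$ queries, whatever its learning rates and participation strategy.

Throughout, $c$ and $C$ denote positive universal constants.

## 3 Grouped SGD

A **labeling** $g$ assigns to each client a vector $g_i$ in the unit ball of a Euclidean space. For a probability distribution $\nu$ on regions, put
$$\bar g_m=\frac1n\sum_{i\in\mathcal N_m}g_i,\qquad \bar g_\nu=\sum_m\nu_m\bar g_m,\qquad V(\nu)=\max_g\sum_m\nu_m\|\bar g_m-\bar g_\nu\|^2 .$$
The last sum is linear in the Gram matrix of $g$, which ranges over a compact convex set. Hence the maximum exists and $V$ is continuous.

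A small $V(\nu)$ means that no client data can make many regions of the group $\nu$ disagree. Our algorithm trains one model for such a group, releases the regions that the model serves, and repeats.

**Algorithm 1 (Grouped SGD with cap $K\ge1$).** Set $\mathcal R=\mathcal M$. Repeat the following for at most $\Pi=\lceil4K\ln(6M)\rceil$ phases, while $\mathcal R\neq\emptyset$:

1. Choose $\nu$ minimizing $V$ among distributions on $\mathcal R$ with $\max_m\nu_m\le K/|\mathcal R|$.
2. Run SGD on $f_\nu=\sum_m\nu_mf_m$ from the origin to obtain $w$. Each step draws $m\sim\nu$ and queries a uniform client of $\mathcal N_m$.
3. Estimate $\|\nabla f_m(w)\|$ for each $m\in\mathcal R$. If the estimate is at most $3\epsilon/4$, set $\hat w_m=w$ and remove $m$ from $\mathcal R$.

Any remaining region outputs $0$. Appendix C gives the sample sizes.

## 4 Complexity Analysis

We use the following assumptions.

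**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Initial gap).** $f_m(0)-\inf f_m\le\Delta$ for every $m$.

**Assumption 3 (Noise).** The stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 4 (Dissimilarity).** $\|\nabla F_i(w)-\nabla f(w)\|\le\alpha$ for all $i$ and $w$.

Assumption 4 is the condition that [3] lists for MS-FedAvg in its table of rates. Our hard instances also satisfy it with any $f_m$ in place of $f$.

Let $Q^*$ be the least number of queries with which, in every dimension, some algorithm succeeds on all such instances. We assume $0<\epsilon\le\alpha\le\sigma$ and put
$$\Lambda=\frac{L\Delta}{\epsilon^2},\qquad Q_1=\frac{L\Delta\sigma^2}{\epsilon^4}.$$
For $\Lambda\ge C$, one objective costs $\Theta(Q_1)$ queries [4], [6]. We call this cost a **training run**.

A set $\mathcal S\subseteq\mathcal M$ is **$\delta$-separated** if $V(\nu)\ge\delta^2$ for every distribution $\nu$ on $\mathcal S$ with $\max_m\nu_m\le1/2$. Singletons qualify. The **packing number** $P(\delta)$ is the largest size of a $\delta$-separated set.

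The set is **strongly $\delta$-separated** if a single labeling has $\|\bar g_m-\bar g_k\|\ge2\delta$ for all distinct $m,k\in\mathcal S$. This implies $\delta$-separation, because the variance of that labeling under $\nu$ is at least $2\delta^2(1-\sum_m\nu_m^2)$.

### 4.1 Lower Bound for All Algorithms

In a separated set, each $\nu$ may need its own labeling. The key lemma combines these labelings into fixed client losses under which no two regions of the set share an approximate stationary point.

**Lemma 1.** Let $\mathcal S$ be $\delta$-separated with $|\mathcal S|\ge2$. There are smooth functions $\phi_i$, $i\in\mathcal N$, with regional averages $\bar\phi_m$, and a number $G<\infty$ such that:

(a) $\|\nabla\phi_i-\nabla\phi_j\|\le3$ everywhere;

(b) $\|\nabla^2\phi_i\|\le1$, $\|\nabla^3\phi_i\|\le1$ and $\phi_i(0)-\inf\phi_i\le G$;

(c) at each point $u$, at most one $m\in\mathcal S$ has $\|\nabla\bar\phi_m(u)\|<\delta/2$.

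If $\mathcal S$ is strongly $\delta$-separated, one can take $G=1/2$.

*Proof.* See Appendix A. □

**Theorem 1.** Under Assumptions 1–4, there is a number $\Lambda_0$, depending only on the coverage, such that $\Lambda\ge\Lambda_0$ implies
$$Q^*\ge c\,P(180\epsilon/\alpha)\,Q_1 .$$
If $\mathcal S$ is strongly $\delta$-separated for some $\delta\ge180\epsilon/\alpha$, then $Q^*\ge c|\mathcal S|Q_1$ already holds for $\Lambda\ge C(1+\delta^{-3})$.

*Proof.* See Appendix B. □

**Remark 1.** Giving every client the sum of $|\mathcal S|$ independent hard functions would not prove this. The gap would grow by a factor $|\mathcal S|$, and one query would make progress on all of them. We instead place the hard functions in disjoint cones, so that a query touches at most one. Lemma 1 is then used to force every approximate stationary point of $f_m$ into cone $m$.

### 4.2 Upper Bound for Grouped SGD

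The next lemma shows that a small packing number forces a large group with small $V$.

**Lemma 2.** For every $\delta>0$, each nonempty $\mathcal R\subseteq\mathcal M$ carries a distribution $\nu$ with
$$\max_m\nu_m\le\frac{512P(\delta)}{|\mathcal R|}\quad\text{and}\quad V(\nu)\le8\ell^2\delta^2 .$$
It also carries a distribution $\nu'$ with
$$\max_m\nu'_m\le\frac{2e^2(N/n)^{4/\delta^2}}{|\mathcal R|}\quad\text{and}\quad V(\nu')\le\delta^2 .$$

**Theorem 2.** Let Assumptions 1–4 hold and $\Lambda\ge N\ell$. With
$$K=\min\Big\{M,\ \ 512\,P\Big(\frac{\epsilon}{12\ell\alpha}\Big),\ \ 2e^2(N/n)^{64\alpha^2/\epsilon^2}\Big\},$$
Algorithm 1 succeeds using at most $C\ell KQ_1$ queries.

*Proof.* Both statements are proved in Appendix C. □

**Remark 2.** For $\Lambda\ge\max\{\Lambda_0,N\ell\}$, the two theorems give
$$c\,P\Big(\frac{180\epsilon}{\alpha}\Big)\ \le\ \frac{Q^*}{Q_1}\ \le\ C\ell\,P\Big(\frac{\epsilon}{12\ell\alpha}\Big).$$
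Apply the lower bound at accuracy $\epsilon/(C'\ell)$ for a large constant $C'$. It shows that no algorithm reaches this accuracy with the budget that Algorithm 1 uses to reach $\epsilon$.

### 4.3 Rates for Specific Coverages

The following results do not involve $\Lambda_0$.

**Corollary 1 (High accuracy).** If the regions are distinct, $\epsilon\le\alpha/(360n)$ and $\Lambda\ge Cn^3$, then $Q^*=\Theta(MQ_1)$.

For **square cells**, place the clients on the torus $\mathbb Z_{kb}^2$ with $k\ge3$. Fix a divisor $s$ of $b$. The regions are the $b\times b$ squares whose lower left corners have both coordinates divisible by $s$. Then $n=b^2$ and $r=(b/s)^2$.

**Corollary 2 (Square cells).** If $\epsilon\le\alpha/1080$ and $\Lambda\ge C(\alpha/\epsilon)^3$, then
$$Q^*=\Theta\Big(\frac Nn\min\Big\{r,\frac{\alpha^2}{\epsilon^2}\Big\}\,Q_1\Big).$$

**Corollary 3 (Worst coverage).** If $\Lambda\ge N\ell$, every coverage satisfies
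$$Q^*\le C\ell\,(N/n)^{64\alpha^2/\epsilon^2}Q_1 .$$
Conversely, let $\alpha/\epsilon\ge C$ and $\Lambda\ge C(\alpha/\epsilon)^3$. For each integer $q\ge2$, some coverage with $N/n=q$ has $Q^*\ge q^{c\alpha^2/\epsilon^2}Q_1$.

*Proof.* See Appendix D. □

**Remark 3.** Take the budget $NET$ of full participation, and put $A=L\Delta\sigma^2/(nET)$. The leading term of [3] corresponds to $\epsilon^2\asymp A^{1/2}$, that is, to $N/n$ training runs. Within their stated ranges, Corollaries 1 and 2 give the optimal accuracies
$$\epsilon^2\asymp(rA)^{1/2}\qquad\text{and}\qquad\epsilon^2\asymp\min\big\{(rA)^{1/2},\ (\alpha^2A)^{1/3}\big\},$$
respectively. At high accuracy, a region therefore has effectively $n/r=N/M$ clients. For square cells with $r\ge\alpha^2/\epsilon^2$, the exponent of $T$ is $1/3$.

## 5 Discussion

Table I summarizes the results. Each row holds under the conditions of the result it cites.

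**Table I.** Number of training runs $Q^*/Q_1$.

| Setting | Training runs | Result |
|---|---|---|
| One objective | $\Theta(1)$ | [4], [6] |
| Any equal-size coverage | between $cP(180\epsilon/\alpha)$ and $C\ell P(\epsilon/(12\ell\alpha))$ | Theorems 1, 2 |
| Distinct regions, high accuracy | $\Theta(M)$ | Corollary 1 |
| Square cells | $\Theta((N/n)\min\{r,\alpha^2/\epsilon^2\})$ | Corollary 2 |
| Worst coverage | $(N/n)^{\Theta(\alpha^2/\epsilon^2)}$, up to $O(\ell)$ | Corollary 3 |

**Comparisons to MS-FedAvg:** The analysis in [3] is set up for $f_m$, although some of its bounds are displayed with $f$. Our results concern the regional objectives. If each client has at most four servers, as in the deployments cited in [3], Corollary 1 shows that $1/\sqrt{N_mET}$ cannot be improved in order. For general coverage, no algorithm achieves this term with a universal constant. Averaging the error over regions does not help, since the proof of Theorem 1 bounds the average success probability over $\mathcal S$, and Corollary 1 uses $\mathcal S=\mathcal M$.

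**Pairwise overlap:** Regions can share computation even when no two of them are close. Take a normalized $N\times N$ Hadamard matrix, and let the regions be the sets of $+1$ entries of its non-constant rows. Then $d(m,k)=1/2$ for all $m\neq k$. Parseval's identity gives $\sum_m\|\bar g_m-\frac1N\sum_ig_i\|^2\le1$, so $V(\nu)\le\max_m\nu_m$. Thus $P(\delta)\le\delta^{-2}$ for $\delta\le1$, however large $M=N-1$ is. A packing in the metric $d$ would give the wrong answer here.

**Limitations:** The general threshold $\Lambda_0$ comes from a compactness argument and may be very large. The lower bound uses equal region sizes and high-dimensional losses. The upper bounds count gradients rather than communication rounds, and we do not claim that Step 1 of Algorithm 1 is computationally efficient. When $P$ grows quickly, the logarithmic gap in accuracy in Remark 2 can correspond to a large gap in queries.

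## 6 Related Work

The overlapping architecture was introduced in [2] and analyzed for non-convex losses in [3]. Later variants use shared clients as relays [7] or combine them with cloud aggregation [8]. These works give upper bounds for particular algorithms. Training one model per group is the idea of clustered FL [9].

Our single-objective building block is due to Arjevani et al. [4], who extend Carmon et al. [10]. Non-convex lower bounds for decentralized methods [11], [12] and for finite sums [13], [14] concern one aggregate objective. The closest work that we know is by Even, Massoulié and Scaman [5]. For convex losses, they bound the collaborative speedup of an agent in terms of the number of agents close to it, and they give algorithms that serve all agents. Theorem 1 instead shows that full non-convex costs add up over objectives built from the same clients, and $P$ is not a pairwise quantity.

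Several of our tools have earlier sources. The quantity $V$ is related to weak regularity [15] and to statistical query dimensions [16]. Lemma 1 adapts the idea of identifying a target by adaptive tests with corrupted answers, familiar from feedback coding [17] and private multiplicative weights [18]. The second part of Lemma 2 uses the local comparison of relative entropy with maximal correlation from [19].

## 7 Conclusion

For equal-size regions, $\epsilon\le\alpha\le\sigma$ and a sufficiently large initial gap, a packing number of the coverage determines the cost of training all regional models, up to a logarithmic factor in accuracy. At high accuracy, training distinct regions separately is optimal up to a constant. It remains open to remove the logarithm, to make $\Lambda_0$ polynomial, and to treat regions of unequal size.

## Appendix A: Proof of Lemma 1

If $\mathcal S$ is strongly separated by $g$, take $\phi_i(u)=\frac12\|u-g_i\|^2$. We now treat the general case. Note that $\delta\le1$, because $V\le1$.

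Fix a smooth odd function $\psi$ with $0\le\psi'\le1$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Put $\psi_b(x)=b\psi(x/b)$, so that $|\psi_b(x)|\le\min\{|x|,2b\}$.

**Step 1: a smooth choice of labeling.** Let $\mathcal C$ be the set of distributions on $\mathcal S$ with entries at most $1/2$. By compactness, there are labelings $g^1,\dots,g^B$ whose variances
$$v_k(\nu)=\sum_m\nu_m\|\bar g^k_m-\bar g^k_\nu\|^2$$
satisfy $\max_kv_k(\nu)\ge0.9\delta^2$ on $\mathcal C$.

Let $\pi(\nu)$ be the probability vector with $\pi_k(\nu)\propto e^{\lambda v_k(\nu)}$, and define the concatenation $g_i(\nu)=(\sqrt{\pi_k(\nu)}\,g_i^k)_{k\le B}$. This is a labeling that depends smoothly on $\nu$. For large $\lambda$, its variance under $\nu$ is
$$\sum_k\pi_kv_k\ge\max_kv_k-\frac{\ln B}{\lambda}\ge0.8\delta^2. \tag{1}$$

**Step 2: adaptive tests.** Let $\Gamma(x)=\psi_2(\|x\|)x/\|x\|$, with $\Gamma(0)=0$. This map is the identity on the ball of radius $2$ and has $\|D\Gamma\|\le1$. It is bounded, as are its derivatives of every order.

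For vectors $x_1,\dots,x_J$, we recursively define $\nu^j\in\mathcal C$, depending only on $x_1,\dots,x_{j-1}$, together with
$$h_{j,i}=\tfrac12\|x_j\|^2-\langle g_i(\nu^j),\Gamma(x_j)\rangle,$$
$$\zeta_{j,m}=x_j-D\Gamma(x_j)^\top\bar g_m(\nu^j),\qquad l_{j,m}=\psi_9(\|\zeta_{j,m}\|^2)\in[0,18].$$
Here $\zeta_{j,m}$ is the regional average of $\nabla_{x_j}h_{j,i}$.

To define $\nu^j$, run exponential weights with one expert for each pair $\{m,k\}\subseteq\mathcal S$, whose loss at step $j$ is $(l_{j,m}+l_{j,k})/2$. Let $\nu^j_m$ be half the normalized weight, before step $j$, of the pairs containing $m$. Then $\nu^j\in\mathcal C$, and the weighted loss at step $j$ is $\sum_m\nu^j_ml_{j,m}$.

This loss is at least $0.8\delta^2$:

- If $\|x_j\|\le2$, then $l_{j,m}=\|x_j-\bar g_m(\nu^j)\|^2$, and (1) applies.
- If $\|x_j\|>2$, then $\|\zeta_{j,m}\|\ge1$ for all $m$, so $l_{j,m}\ge1$.

With the usual learning rate, the regret is at most $18\sqrt{J\ln|\mathcal S|}$ on every loss sequence [20, Theorem 2.2]. For large $J$, every pair therefore has average loss at least $0.64\delta^2$. Hence, for every $x$,
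$$\text{at most one }m\in\mathcal S\text{ has }\ \frac1J\sum_j\|\zeta_{j,m}\|^2<(0.8\delta)^2. \tag{2}$$

The loss $l_{j,m}$ is constant for $\|x_j\|\ge6$. By induction on $j$, the functions $\nu^j$, $g_i(\nu^j)$ and $l_{j,m}$ are smooth in $x$, with bounded derivatives of every order.

**Step 3: separation of scales.** For $\rho\in(0,1)$, put $x_j=u_j/\rho^j$ and $\phi_i(u)=J^{-1/2}\sum_j\rho^jh_{j,i}$. Then
$$\nabla_{u_j}\phi_i=J^{-1/2}\Big(\nabla_{x_j}h_{j,i}+\sum_{j'>j}\rho^{j'-j}\nabla_{x_j}h_{j',i}\Big).$$
The derivatives in the last sum are uniformly bounded. Choose $\rho$ so that these sums contribute at most $\delta/4$ to the norm of the full gradient.

Property (c) now follows from (2). The leading parts of two client gradients differ by at most $2$, which gives (a). Each $\phi_i$ is bounded below and has bounded second and third derivatives. Replacing $\phi_i(u)$ by $\lambda'\phi_i(u/\lambda')$ with $\lambda'$ large preserves (a) and (c) and gives (b). □

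## Appendix B: Proof of Theorem 1

We use the following published result.

**Lemma 3** ([4, Lemmas 2–3 and Section 4]). For every integer $D\ge C$ and every $p\in(0,1)$, there is a random smooth function $H$ on a Euclidean space, with an unbiased gradient estimator of variance at most $23^2(1-p)/p$, such that:

- $-24D\le H\le0$, $\ \|\nabla H\|\le23\sqrt D$ and $\|\nabla^2H\|\le C$.
- Suppose a randomized algorithm observes the value and a stochastic gradient of $H$ at most $D/(4p)$ times and outputs $v$. Then $\|\nabla H(v)+v/5\|\ge1/2$ with probability at least $9/10$.

Here $H$ is the randomly rotated and softly projected chain function of length $D$ from [4], shifted by $-12D$ and written without its regularizer $\|v\|^2/10$.

Let $\mathcal S$ be $\delta$-separated with $\delta\ge180\epsilon/\alpha$. If $|\mathcal S|=1$, give all clients the same hard function of [4]. Assume from now on that $|\mathcal S|\ge2$.

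**Step 1: construction.** Put $a=1/\delta\ge1$, and take $\phi_i$ and $G$ from Lemma 1. Let $D\ge Ca^3(G+1)$ and $R=192D$. Let $H_k$, $k\in\mathcal S$, be independent copies of $H$.

Fix a smooth function $\gamma$ with $0\le\gamma'\le2$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $\lambda=128a^2$, define
$$\Phi_i(u)=8a\lambda\,\phi_i(u/\lambda),\qquad \chi_k(u)=1-\gamma\big(\|\nabla\bar\Phi_k(u)\|/2\big).$$
By Lemma 1(c), at most one $\chi_k$ is nonzero at any point. By Lemma 1(b), $\|\nabla\chi_k\|\le1/(16a)$ and $\|\nabla^2\chi_k\|\le C/a^2$.

For $y\in\mathbb R^{\mathcal S}$, let $z_k=4y_k-3\|y\|$. At most one $z_k$ is positive, and $z_k\le\|y\|$. Put
$$\kappa(x)=\int_0^x\gamma(t/a)\,dt,\qquad s(x)=\int_0^x\big(\gamma(t/a)-\gamma(t/R)\big)\,dt .$$
Thus $0\le s\le2R$, $\ 0\le s'\le1$, and $s'=1$ on $[2a,R]$. The client losses are
$$
\begin{aligned}
F_i(u,y,v)={}&\Phi_i(u)+\kappa(\|y\|)+\frac{\|v\|^2}{10}-2\sum_{k\in\mathcal S}\chi_k(u)\,\psi_{4a}(y_k)\\
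&+\sum_{k\in\mathcal S}\Big[\big(3a\mathbf 1\{i\notin\mathcal N_k\}-2\big)s(z_k)+\gamma(4z_k/R)\,H_k(v)\Big].
\end{aligned}
$$
At any point, at most one term of each sum has a nonzero value or derivative. The oracle returns $\nabla F_i$ with $\nabla H_k$ replaced by its estimator.

**Step 2: parameters.** The oracle variance is at most $23^2(1-p)/p$. Since $\|\nabla z_k\|\le7$,
$$\|\nabla F_i-\nabla F_j\|\le24a+21a=45a .$$
The gap satisfies
$$F_i(0)-\inf F_i\le1024a^3G+16a+4R+24D\le800D .$$

The Hessians of $\Phi_i$, $\kappa(\|y\|)$, $\chi_k\psi_{4a}(y_k)$ and $s(z_k)$ are $O(1/a)$. For $\kappa(\|y\|)$ and $s(z_k)$, this uses that they vanish when $\|y\|\le a$. The factor $\gamma(4z_k/R)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$, so its product with $H_k$ has Hessian $O(1)$. Hence every $F_i$ is $C_1$-smooth for a universal constant $C_1$.

**Step 3: location of stationary points.** We claim that, for $m\in\mathcal S$,
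$$\|\nabla f_m(u,y,v)\|<1/3\quad\Longrightarrow\quad\|\nabla H_m(v)+v/5\|<1/3. \tag{3}$$

Assume the left side. The first sum contributes at most $16a\cdot1/(16a)=1$ to the $u$-gradient, so $\|\nabla\bar\Phi_m(u)\|<2$. Therefore $\chi_m(u)=1$ and all other $\chi_k(u)$ vanish.

Write $\hat y=y/\|y\|$; all terms containing $\hat y$ vanish near $y=0$. Abbreviate $\kappa'=\kappa'(\|y\|)$ and $\psi'=\psi'_{4a}(y_m)$. Both lie in $[0,1]$, and at least one of them equals $1$. If $z_k>0$ for some $k$, then
$$\nabla_yf_m=\kappa'\hat y-2\psi'e_m+\eta\,(4e_k-3\hat y),$$
where
$$\eta=\big(3a\,d(m,k)-2\big)s'(z_k)+\frac4R\gamma'(4z_k/R)H_k(v).$$
If no $z_k$ is positive, the same formula holds with $k=m$ and $\eta=0$. The second term of $\eta$ lies in $[-1,0]$, and it vanishes unless $s'(z_k)=1$.

*Case $k\ne m$.* The uniform distribution on $\{m,k\}$ has $V\le d(m,k)^2$. Hence $d(m,k)\ge\delta$, and so $\eta\ge0$. Since $z_k>0$, we have $\hat y_k>3/4$ and $|\hat y_m|<\sqrt7/4$. For $\xi=e_k-e_m/2$, this gives
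$$\langle\xi,\hat y\rangle\ge0.41,\qquad\langle\xi,-2e_m\rangle=1,\qquad\langle\xi,4e_k-3\hat y\rangle\ge4-\tfrac{3\sqrt5}{2}>0 .$$
It follows that $\|\nabla_yf_m\|\ge0.41/\|\xi\|>1/3$, a contradiction.

*Case $k=m$.* Now $\eta\le-2s'(z_m)$ and
$$\nabla_yf_m=(\kappa'+3|\eta|)\,\hat y-(2\psi'+4|\eta|)\,e_m .$$
There are three possibilities:

- If $\|y\|\le4a$, then $\psi'=1$, and the norm is at least $1$.
- If $\|y\|>4a$ and $\hat y_m\le0.9$, then $\kappa'=1$. The norm is at least the distance from $\hat y$ to the ray through $e_m$, which is at least $\sqrt{0.19}>1/3$.
- If $\|y\|>4a$ and $\hat y_m>0.9$, then $z_m>2a$. If also $z_m\le R$, then $|\eta|\ge2$, and the norm is at least $|\eta|-1\ge1$.

Only $z_m>R$ remains. There $\nabla_vf_m=\nabla H_m(v)+v/5$, which proves (3).

**Step 4: counting queries.** Put $q_0=D/(4p)$, and consider an algorithm with at most $|\mathcal S|q_0/10$ queries. Let $X_m$ count its queries with $z_m>0$. A query is counted at most once, so
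$$\frac1{|\mathcal S|}\sum_{m\in\mathcal S}\Pr(X_m>q_0)\le\frac1{10}.$$

Fix $m$. Given an oracle for $H_m$, we can simulate the algorithm by drawing the other $H_k$ ourselves. The oracle is needed only when $z_m>0$, and we stop the simulation if it needs more than $q_0$ calls. By Lemma 3 and (3),
$$\Pr\big(\|\nabla f_m(\hat w_m)\|<1/3\big)\le\Pr(X_m>q_0)+\frac1{10}.$$
For some realization of $(H_k)_k$, the average over $m\in\mathcal S$ of the probability that $\|\nabla f_m(\hat w_m)\|<1/3$ is therefore at most $1/5$.

**Step 5: scaling.** Replace $F_i(w)$ by $4\epsilon\mu F_i(w/\mu)$, and choose
$$\mu=\frac{4\epsilon C_1}{L},\qquad D=\Big\lfloor\frac{\Lambda}{12800\,C_1}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{(92\epsilon)^2}.$$
By Step 2, Assumptions 1–3 hold, and $\|\nabla F_i-\nabla F_j\|\le180\epsilon/\delta\le\alpha$. An $\epsilon$-stationary point has unscaled gradient norm at most $1/4$. Thus
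$$Q^*\ge|\mathcal S|q_0/10\ge c|\mathcal S|Q_1\qquad\text{whenever }\Lambda\ge C\delta^{-3}(G+1).$$

For strongly separated sets, $G=1/2$, which gives the second assertion. For the first, run the construction with the largest $\delta$ for which $\mathcal S$ is separated. The threshold then depends only on $\mathcal S$ and the coverage. Let $\Lambda_0$ be its maximum over the finitely many separated sets. □

## Appendix C: Proofs of Lemma 2 and Theorem 2

The mean minimizes the mean squared distance. For distributions $\nu,\nu'$, it follows that
$$\nu\ge t\nu'\text{ entrywise}\quad\Longrightarrow\quad V(\nu)\ge tV(\nu'). \tag{4}$$

**First part of Lemma 2.** Put $P=P(\delta)$, $\beta=1/(512P)$ and $v=8\ell^2\delta^2$. Call a distribution on $\mathcal R$ admissible if its entries are at most $1/(\beta|\mathcal R|)$. Suppose that every admissible $\nu$ has $V(\nu)>v$. Point masses have $V=0$, so they are not admissible. Hence $\beta>1/M\ge2^{-\ell}$.

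Fix a distribution $\omega$ on $\mathcal R$. The expression $\sum_m\nu_m\|\bar g_m-\bar g_\omega\|^2$ is bilinear in $\nu$ and the Gram matrix of $g$, and its maximum over $g$ is at least $V(\nu)$. By the minimax theorem, one labeling makes it exceed $v$ for all admissible $\nu$. Fix such a labeling for each $\omega$, and use it to define
$$B_\omega=\{m\in\mathcal R:\|\bar g_m-\bar g_\omega\|^2\le v\}.$$
Then $|B_\omega|<\beta|\mathcal R|$, since otherwise the uniform distribution on $B_\omega$ would be admissible.

Draw $m_1,\dots,m_k$ independently and uniformly from $\mathcal R$, with $k=4P$. For a set $J$ of $s\ge2$ indices, let $\omega_J$ be the empirical distribution of $(m_j)_{j\in J}$. Call $J$ *bad* if $V(\omega_J)\le v/(4\ell)$.

Let $J_0$ consist of the first $\lceil s/\ell\rceil$ indices of $J$, and use the labeling attached to $\omega_{J_0}$. If $J$ is bad, then
$$\sum_{j\in J}\|\bar g_{m_j}-\bar g_{\omega_J}\|^2\le\frac{sv}{4\ell}.$$
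Fewer than $s/\ell$ terms of this sum exceed $v/4$. Also, Jensen's inequality gives $\|\bar g_{\omega_{J_0}}-\bar g_{\omega_J}\|^2\le v/4$. Hence at least
$$s-2\lceil s/\ell\rceil+1\ \ge\ s-1-2s/\ell$$
indices $j\in J\setminus J_0$ have $m_j\in B_{\omega_{J_0}}$. Conditioning on the draws in $J_0$ yields
$$\Pr(J\text{ is bad})\le2^s\beta^{\,s-1-2s/\ell}\le8^s\beta^{s-1}.$$
The expected number of bad sets is thus at most
$$\frac1\beta\sum_{s\ge2}\frac{(8k\beta)^s}{s!}\le64k^2\beta=\frac k2 .$$

Take an outcome with at most $k/2$ bad sets, and delete one index from each. At least $2P$ indices remain. They name distinct regions, because a repeated region gives a bad pair. Let $\mathcal S$ be this set of regions.

Let $\nu$ be a distribution on $\mathcal S$, ordered so that $1/2\ge\nu_1\ge\nu_2\ge\cdots$. Since $\sum_{j\ge2}\nu_j\ge1/2$ and $\sum_{j=2}^M1/j\le\ell$, some $j\ge2$ has $j\nu_j\ge1/(2\ell)$. The first $j$ regions do not form a bad set, so (4) gives
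$$V(\nu)\ge\frac1{2\ell}\cdot\frac v{4\ell}=\delta^2 .$$
Thus $\mathcal S$ is $\delta$-separated and larger than $P$, a contradiction.

**Second part of Lemma 2.** Let $p_m$, $\mu$ and $U$ be the uniform distributions on $\mathcal N_m$, $\mathcal R$ and $\mathcal N$. Put $q_\nu=\sum_m\nu_mp_m$ and $\lambda=\delta^2/2$. Choose $\nu$ on $\mathcal R$ to maximize
$$\mathrm{KL}(q_\nu\|U)-\lambda\,\mathrm{KL}(\nu\|\mu).$$
The value at $\mu$ is nonnegative, and $q_\nu\le1/n$. Therefore $\mathrm{KL}(\nu\|\mu)\le I:=\lambda^{-1}\ln(N/n)$.

For any $h$ with $\sum_m\nu_mh_m=0$, the second derivative of the objective along $\nu_m(1+th_m)$ is nonpositive at $t=0$. That is,
$$\sum_{i:\,q_\nu(i)>0}\frac{\big(\sum_m\nu_mp_m(i)h_m\big)^2}{q_\nu(i)}\le\lambda\sum_m\nu_mh_m^2 .$$
Given a labeling, apply this to each coordinate of $h_m=\bar g_m-\bar g_\nu$. With $W=\sum_m\nu_m\|h_m\|^2$, the Cauchy–Schwarz inequality gives
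$$W=\sum_i\Big\langle g_i,\sum_m\nu_mp_m(i)h_m\Big\rangle\le\sqrt{\lambda W}.$$
Hence $V(\nu)\le\lambda$.

The positive part of $\ln(\nu_m/\mu_m)$ has $\nu$-mean at most $I+1$. So the set $\{m:\nu_m\le e^{2I+2}\mu_m\}$ has $\nu$-mass at least $1/2$. Let $\nu'$ be $\nu$ conditioned on this set. Its entries are at most $2e^{2I+2}/|\mathcal R|$, and (4) gives $V(\nu')\le2\lambda=\delta^2$. □

**Theorem 2.** The distribution chosen in each phase has $V(\nu)\le\epsilon^2/(16\alpha^2)$. For the three possible values of $K$, this follows respectively from a point mass, from the first part of Lemma 2 with $\delta=\epsilon/(12\ell\alpha)$, and from the second part with $\delta=\epsilon/(4\alpha)$.

The function $f_\nu$ is $L$-smooth with gap at most $\Delta$, and its sampled gradients have variance at most $\sigma^2+\alpha^2\le2\sigma^2$. By [6], $O(Q_1)$ steps of SGD give a random iterate $w$ with
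$$\mathbb E\|\nabla f_\nu(w)\|^2\le\epsilon^2/16. \tag{5}$$
The vectors $(\nabla F_i(w)-\nabla f(w))/\alpha$ form a labeling, so
$$\mathbb E\sum_m\nu_m\|\nabla f_m(w)\|^2\le\mathbb E\|\nabla f_\nu(w)\|^2+\alpha^2V(\nu)\le\epsilon^2/8 .$$
The regions with $\|\nabla f_m(w)\|\le\epsilon/2$ thus have expected $\nu$-mass at least $1/2$. Their expected number is at least $|\mathcal R|/(2K)$.

For the test, query each client $\lceil64\sigma^2/(n\epsilon^2)\rceil$ times at $w$. By Chebyshev's inequality, each regional average is within $\epsilon/4$ of $\nabla f_m(w)$ with probability at least $3/4$. The median norm over $O(\ell)$ repetitions is then within $\epsilon/4$ of $\|\nabla f_m(w)\|$, except with probability $1/(6M\Pi)$. Since $\Lambda\ge N\ell$, the test costs $O(Q_1)$ queries.

Each phase therefore multiplies $\mathbb E|\mathcal R|$ by at most $1-1/(4K)$. After $\Pi$ phases, $\mathcal R$ is empty with probability at least $5/6$. All tests are accurate with probability at least $5/6$. When both events occur, every output is $\epsilon$-stationary. The total cost is $O(\Pi Q_1)=O(\ell KQ_1)$. □

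## Appendix D: Proofs of the Corollaries

**Corollary 1.** The labeling $g_i=e_i$ separates distinct regions by at least $\sqrt2/n$. Thus $\mathcal M$ is strongly $1/(2n)$-separated, and Theorem 1 applies. For the upper bound, apply (5) to each region separately.

**Corollary 2.** Put $\delta=180\epsilon/\alpha\le1/6$. Partition the torus into $k^2$ aligned $b\times b$ blocks, and label each client with the basis vector of its block. Each $\bar g_m$ then has at most four nonzero entries.

If a corner has coordinate $(j+\theta)b$ on one axis, with $0\le\theta<1$, the corresponding marginal of $\bar g_m$ is $(1-\theta)e_j+\theta e_{j+1}$. The $\ell_1$ distance between two such marginals is:

- $2|\theta-\theta'|$ if $j'=j$;
- at least $1-\theta+\theta'$ if $j'=j+1$ modulo $k$;
- $2$ if their supports are disjoint.

Suppose two corners have circular distance at least $6\delta b$ on some axis. Their averages then differ by at least $6\delta$ in $\ell_1$, and so by at least $6\delta/\sqrt8\ge2\delta$ in $\ell_2$.

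A subgrid of spacing $s\lceil6\delta b/s\rceil$ is therefore strongly $\delta$-separated. It contains $\Omega(k^2\min\{r,\delta^{-2}\})$ regions, and Theorem 1 gives the lower bound.

For the upper bound, partition the corners into $O(k^2\min\{r,\alpha^2/\epsilon^2\})$ groups of $\ell_\infty$ diameter at most $\epsilon b/(8\alpha)$. Within a group,
$$\|\nabla f_m-\nabla f_{m'}\|\le2\alpha\,d(m,m')\le\epsilon/2 .$$
Train one region of each group as in (5), and give its model to the whole group. Each region succeeds with probability at least $3/4$.

**Corollary 3.** The upper bound is part of Theorem 2. For the lower bound, put $\delta=180\epsilon/\alpha$ and $n=\lfloor1/(8\delta^2)\rfloor$. Greedy Gilbert–Varshamov selection, started from the constant words, gives at least $q^{cn}$ words $x\in[q]^n$ at pairwise Hamming distance at least $n/4$.

Take the clients to be $[n]\times[q]$, with one region $\{(j,x_j):j\le n\}$ for each word. The labeling $g_i=e_i$ gives squared distances at least $1/(2n)\ge4\delta^2$. All regions together form a strongly $\delta$-separated set, and Theorem 1 applies. □
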